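\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic,cite}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vv}{\bm{v}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Solve}{\mathrm{Solve}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{The Network Cost of Distributed Strongly Convex Learning Decays as $1/T^3$ When Samples Can Be Forwarded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a quadratically regularized convex Lipschitz risk over a network of $N$ nodes with arbitrary and different data distributions. In each of $T$ rounds, every node observes one sample and every link carries one message of the size of a sample, which is at least one bit per coordinate of the parameter vector. The nodes know the loss and the graph, share randomness, may store and forward samples, and compute without restriction. Once $T$ exceeds the diameter $D$ by a polylogarithmic factor, we show that every node can attain the excess risk $O(1/(NT))+\tilde O(\min\{D^2,D^{\epsilon}\Gamma\}/T^3)$ for any fixed $\epsilon>0$. The graph parameter $\Gamma\le D^2$ measures the overlap of shortest routes to a common root. When the dimension is polynomially large in $N$ and $T$, we prove lower bounds for all algorithms, with no span or oracle restriction. In this regime, on every tree, every circle and every grid of dimension at most three, the minimax excess risk and mean square deviation are both $1/(NT)+\Gamma/T^3$, up to logarithmic factors and a factor $D^{\epsilon}$ in the second term. The centralized rate is thus reached after about $N^{3/2}$ rounds on a circle, $N^{3/4}$ rounds on a square grid and $N^{1/2}$ rounds on a binary tree.
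\end{abstract}
\begin{IEEEkeywords}
Distributed processing, convex optimization, minimax rates, communication complexity, network topology.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} network of $N$ agents that observes data for $T$ rounds holds $NT$ samples. A central processor with these samples can minimize a strongly convex risk to accuracy $O(1/(NT))$. In general the agents cannot pool their data, since a link carries about one vector per round while the network produces $N$ of them. It is therefore natural to ask how close each agent can come to the central processor, and which property of the network determines the gap.

Vanli, Sayin and Kozat \cite{vanli} study this question for nonsmooth losses. They combine diffusion with a weighted average \cite{lacoste} of stochastic gradient descent (SGD) iterates, and they keep the communication load at one vector per link and round. For the average of the local risks, their guarantee at every node is $O\big(\frac1T(1+\frac{\sigma\sqrt N}{1-\sigma})\big)$, where $\sigma$ is the second singular value of the combination matrix. They also bound the mean square deviation (MSD) of the network average. These bounds have the best possible order in $T$ on a fixed network, but they exceed the centralized rate by a factor of at least $N$.

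Here, we keep their streaming data and their communication load, and we optimize over all algorithms. In particular, we let a node use its samples directly rather than only through subgradient calls. We find that the cost of the network decays as $T^{-3}$. The exponent has a simple origin. In $T$ rounds one node can collect about $T$ random samples, and these remove a factor $T$ from the condition number of a smoothed problem. The same period allows $T/D$ round trips across a network of diameter $D$, and acceleration turns these into a further factor $(T/D)^2$. This gives $D^2/T^3$, which we show to be optimal on the worst network, up to logarithms. On other networks it pays to keep larger samples at larger distances from the collecting node, and $D^2$ is replaced by a smaller parameter $\Gamma$.

Most work after \cite{vanli} stays within first order oracle models. Recent last-iterate guarantees for the projected subgradient method are given in \cite{wu}. Primal-dual methods reach accuracy $\varepsilon$ on strongly convex nonsmooth problems with $O(\varepsilon^{-1/2})$ communication rounds and $O(\varepsilon^{-1})$ subgradients per node \cite{lan,kovalev}. With stored samples, accelerated descent on a smoothed empirical risk, as suggested in \cite{arjevani}, gives $\tilde O(1/(NT)+D^2/T^2)$. The quadratic decay is optimal under span assumptions \cite{arjevani,kovalev}, and such assumptions also underlie the network lower bounds of \cite{scaman,kluger}. They exclude the forwarding of samples. Lower bounds for several rounds without structural assumptions are posed as an open problem in \cite{arjevani}. Cut parameters appear in the analysis of stochastic gradient methods under bandwidth limits \cite{tyurin}.

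Our algorithm builds on several known ideas. Distributing extra samples for variance reduction is proposed in \cite{lee}. The closest result is that of Jin, Karmarkar, Sidford and Wang \cite{jin}, who show that one random sample can be reused throughout an accelerated proximal point method \cite{frostig,lin}. The single level case of our algorithm is essentially their trade-off, run on a network after smoothing. We implement the reuse by the randomly shifted rounding of \cite{saks}, our inner step has the form used in \cite{dane}, and our statistical arguments use stability \cite{bousquet}. The new parts of the upper bound are the hierarchy of stored samples, the choice of smoothing according to route congestion, and the parameter $\Gamma$. Our lower bound starts from the nonsmooth chain of \cite{arjevani}. We hide its directions among nearly orthogonal vectors, as in \cite{feldman}, and link them by alternating extraction \cite{dp}, a relative of pointer chasing \cite{nw}.

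Our contributions, in the model of Section \ref{sec:prob}, are the following.
\begin{enumerate}
\item On every connected graph and for every fixed $\epsilon>0$, we attain the excess risk $O(1/(NT))+\tilde O(\min\{D^2,D^\epsilon\Gamma\}/T^3)$ at every node, provided that $T$ exceeds $D$ by a polylogarithmic factor.
\item In polynomially large dimension, we prove a lower bound of order $T^{-3}$ on the MSD of every algorithm. Its coefficient is given by the sizes, the distance and the edge boundaries of two sets of nodes.
\item Under both conditions, we show that the bounds agree up to logarithms and $D^\epsilon$ on every tree, every circle and every grid of dimension at most three. They agree up to logarithms alone on circles, and in the worst case over graphs of a given diameter $3\le D\le N/2$.
\end{enumerate}

Section \ref{sec:prob} describes the model. Section \ref{sec:main} proves the upper and lower bounds, Section \ref{sec:top} compares them on specific topologies, and Section \ref{sec:conc} concludes.

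\section{Problem Description}\label{sec:prob}

\subsection{Notation}
Vectors are written in boldface, $\norm{\cdot}$ is the Euclidean norm, and $\Pi_\W$ is the projection onto $\W$. We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. Logarithms and entropies are in base two. For a set of nodes $U$, $\partial U$ is the set of edges with exactly one endpoint in $U$. The letter $C$ denotes constants that may change from line to line. With $p$ the dimension of the parameter vector, we put
\[
V=pNT,\qquad \Lambda=\log V,
\]
and $\tilde O$ hides powers of $\Lambda$.

\subsection{System Overview}
The network is a connected undirected graph with $N\ge2$ nodes and diameter $D$. For a complete graph we set $D=2$. A sample is a string of $B\ge p$ bits. The loss $\ell(\vw;z)$ is convex and $G$-Lipschitz in $\vw\in\Real^p$ for every sample $z$. Node $i$ has an unknown sample distribution $\mathcal D_i$. The aim is to minimize
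\[
f(\vw)=\frac1N\sum_{i=1}^N\E_{z\sim\mathcal D_i}\,\ell(\vw;z)+\frac\lambda2\norm{\vw}^2
\]
over a closed convex set $\W$ that contains the origin. The minimizer is denoted by $\vw^*$. The objective in \cite{vanli} is $Nf$.

In each of $T$ rounds, node $i$ draws an independent sample from $\mathcal D_i$ and sends $B$ bits to each neighbor. A message may be any function of the sender's samples, the messages it received in earlier rounds, and shared randomness. At the end, node $i$ outputs $\hat\vw_i\in\W$. The nodes know the graph, $T$, $\ell$, $G$, $\lambda$ and $\W$. Their memory and computation are not limited. For example, a sample may be a bounded regressor and a label in fixed precision, and $\ell$ may be the hinge loss. Then a link carries about one vector per round, as in distributed SGD.

For a given graph and given $p,B,G,\lambda$, the minimax excess risk is
\[
\mathcal R_T=\sup_{\ell,\W}\ \inf_{\text{algorithms}}\ \sup_{\mathcal D_1,\dots,\mathcal D_N}\ \max_i\ \E\left[f(\hat\vw_i)-f(\vw^*)\right].
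\]
The minimax scaled MSD $\mathcal M_T$ is defined in the same way with $\frac\lambda2\norm{\hat\vw_i-\vw^*}^2$ in place of the excess risk. Strong convexity gives $\mathcal M_T\le\mathcal R_T$. We bound $\mathcal R_T$ from above and $\mathcal M_T$ from below, so all results apply to both criteria. Both quantities scale as $G^2/\lambda$, and we take $G=\lambda=1$ in the proofs.

To define the network parameter, choose a root $o$ and, for each node $i$, a shortest path $P_i$ from $i$ to $o$, called its route. For an edge $e$, let $\rho(e)$ be the distance from $o$ to the farther endpoint of $e$, and let $\omega(e)$ be the fraction of nodes whose route uses $e$. We set
\begin{equation}\label{eq:gamma}
\Gamma=\min_{o,(P_i)}\ \frac1N\sum_{i\ne o}\ \max_{e\in P_i}\ \rho(e)^2\omega(e).
\end{equation}
Thus $N^{-2}\le\Gamma\le D^2$, and $\Gamma$ is large when many routes must share an edge far from the root.

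\section{Main Results}\label{sec:main}

\subsection{Upper Bound}
Fix an integer $J\ge1$, the number of levels. Constants in this subsection may depend on $J$. Since $\bm 0\in\W$, optimality gives $\norm{\vw^*}\le1$, so we replace $\W$ by its intersection with the unit ball. Fix a root and routes that attain \eqref{eq:gamma}, and a number $\tau\in[2D,T]$ to be chosen later. Define radii and regularization levels by
\[
r_0=0,\qquad r_j=D^{j/J}\ \ (1\le j\le J),\qquad \nu_j=(\tau/r_{j+1})^2\ \ (0\le j<J),\qquad \nu_J=1 .
\]
Then $T^2\ge\nu_0>\nu_1>\dots>\nu_J$.

\emph{Smoothing.} For an edge $e$ on a route, let $\bar\rho(e)$ be the smallest $r_j$ that is at least $\rho(e)$. Put
\[
h_i=\max_{e\in P_i}\bar\rho(e)^2\omega(e)\ \ (i\neq o),\qquad h_o=\frac1N,\qquad \gamma_i=\frac{h_i}{\tau^3},\qquad L=\frac1N\sum_{i=1}^N\frac1{\gamma_i}.
\]
Since $\bar\rho(e)\le\min\{D,D^{1/J}\rho(e)\}$, we have $1/N\le h_i\le D^2$ and
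\begin{equation}\label{eq:bias}
\frac1N\sum_{i=1}^N\gamma_i\le\frac{2\min\{D^2,D^{2/J}\Gamma\}}{\tau^3}.
\end{equation}
The samples of node $i$ enter through the Moreau envelope
\[
\ell_i(\vw;z)=\min_{\vx\in\Real^p}\Big\{\ell(\vx;z)+\frac{\norm{\vx-\vw}^2}{2\gamma_i}\Big\}.
\]
It is convex, $1$-Lipschitz and $\gamma_i^{-1}$-smooth, and $0\le\ell-\ell_i\le\gamma_i/2$. Nodes with congested routes are smoothed more, so that fewer of their samples need to be moved.

Each node stores its first $\lfloor T/2\rfloor$ samples. We call these $n=N\lfloor T/2\rfloor$ labeled samples \emph{items}. For an item $z$ from node $i$, let $\phi_z=\gamma_iL\,\ell_i(\cdot;z)$. This function is convex, $L$-smooth and $N^3$-Lipschitz. For a distribution $\pi$ on items, write $\phi_\pi=\E_{z\sim\pi}\phi_z$ and
\[
\vs(\pi,\nu,\vb)=\argmin_{\vw\in\W}\Big\{\phi_\pi(\vw)+\frac\nu2\norm{\vw}^2-\vb^T\vw\Big\}.
\]
The map $\vb\mapsto\vs(\pi,\nu,\vb)$ is the gradient of a convex conjugate and is $\nu^{-1}$-Lipschitz. Let $\bar\pi$ choose node $i$ with probability $1/(N\gamma_iL)$ and then a uniform item of that node. Then $\phi_{\bar\pi}$ is the plain average of the $n$ smoothed losses, and $\vs(\bar\pi,1,\bm0)$ is the smoothed empirical risk minimizer.

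\emph{Caches.} The only cache of level $J$ is $\bar\pi$. A cache $\pi$ of level $j\ge1$ has $I_j$ children $\pi^{(1)},\dots,\pi^{(I_j)}$ of level $j-1$. Given $\pi$, the children are independent, and each is the empirical distribution of $n_{j-1}$ independent draws from $\pi$, where
\[
n_j=\lceil 24L/\nu_j\rceil .
\]
All draws use the shared randomness. A copy of each item of a level $j$ cache travels along the route of its node until it is within distance $r_j$ of the root. In particular, the root holds the caches of level $0$.

The root then calls $\Solve_J(\bar\pi,\bm0)$, given in Algorithm \ref{alg}. There, $\mathrm{Round}_\zeta$ draws a fresh uniform shift $\xi\in[0,1]$ and rounds every coordinate down to the lattice $\zeta(\mathbb Z+\xi)$. For fixed $\vx,\vx'$ and a common shift,
\begin{equation}\label{eq:round}
\Pr\left[\mathrm{Round}_\zeta(\vx)\ne\mathrm{Round}_\zeta(\vx')\right]\le\sqrt p\,\norm{\vx-\vx'}/\zeta .
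\end{equation}
The approximate gradient $\vg$ is a deterministic function of $\pi$, $\pi^{(l)}$ and $\vw_{l-1}$. It is the only step of Algorithm \ref{alg} that needs communication.

\begin{algorithm}[t]
\caption{$\Solve_j(\pi,\vb)$, which approximates $\vs(\pi,\nu_j,\vb)$ for a cache $\pi$ of level $j$}\label{alg}
\begin{algorithmic}[1]
\STATE if $j=0$, return $\vs(\pi,\nu_0,\vb)$
\STATE $\mu=\nu_j/\nu_{j-1}$, \ $\vx_0=\vy_0=\bm0$
\FOR{$k=1$ \TO $K_j$}
\STATE $\vb'=\vb+(\nu_{j-1}-\nu_j)\vy_{k-1}$, \ $\vw_0=\bm0$
\FOR{$l=1$ \TO $I_j$}
\STATE obtain $\vg$ within $\delta_j$ of $\nabla\phi_\pi(\vw_{l-1})-\nabla\phi_{\pi^{(l)}}(\vw_{l-1})$ \hfill \% Query of level $j$
\STATE $\vw_l=\Solve_{j-1}(\pi^{(l)},\vb'-\vg)$ \hfill \% Same children for every $k$
\ENDFOR
\STATE $\vx_k=\mathrm{Round}_{\zeta_j}(\vw_{I_j})$ \hfill \% Rounding
\STATE $\vy_k=\vx_k+\frac{1-\sqrt\mu}{1+\sqrt\mu}(\vx_k-\vx_{k-1})$ \hfill \% Momentum
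\ENDFOR
\STATE return $\Pi_\W(\vx_{K_j})$
\end{algorithmic}
\end{algorithm}

We begin with one step of the inner loop.

\medskip
{\bf Lemma 1}
{\em Let $\Psi(\vw)=\phi_\pi(\vw)+\frac\nu2\norm{\vw}^2-\vb^T\vw$ and $\Delta=\Psi-\min_\W\Psi$. Fix $\tilde\vw\in\W$, and let $\hat\pi$ be the empirical distribution of $s\ge24L/\nu$ independent draws from $\pi$. Then
\[
\vw^+=\vs\big(\hat\pi,\nu,\vb-\nabla\phi_\pi(\tilde\vw)+\nabla\phi_{\hat\pi}(\tilde\vw)\big)
\]
satisfies $\E\Delta(\vw^+)\le\Delta(\tilde\vw)/2$.}
\medskip

Thus one exact gradient and a cache whose size is of the order of the condition number suffice to halve the error.

\medskip
{\bf Proof}
Let $g_z(\vw)=\phi_z(\vw)-\nabla\phi_z(\tilde\vw)^T\vw$ and
\[
\Psi_z(\vw)=g_z(\vw)+(\nabla\phi_\pi(\tilde\vw)-\vb)^T\vw+\tfrac\nu2\norm{\vw}^2 .
\]
Then $\E_z\Psi_z=\Psi$, and $\vw^+$ minimizes $\hat\Psi=\frac1s\sum_l\Psi_{z_l}$ over $\W$, where $z_1,\dots,z_s$ are the draws. Let $\vw_\Psi$ minimize $\Psi$ over $\W$. For $\vw\in\W$, smoothness, convexity and the optimality of $\vw_\Psi$ give
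\[
\E_z\norm{\nabla\phi_z(\vw)-\nabla\phi_z(\vw_\Psi)}^2\le2L\left[\phi_\pi(\vw)-\phi_\pi(\vw_\Psi)-\nabla\phi_\pi(\vw_\Psi)^T(\vw-\vw_\Psi)\right]\le2L\Delta(\vw).
\]
Applying this at $\vw$ and at $\tilde\vw$, we get
\begin{equation}\label{eq:var}
\E_z\norm{\nabla g_z(\vw)}^2\le4L\left(\Delta(\vw)+\Delta(\tilde\vw)\right).
\end{equation}
Replace $z_1$ by an independent draw $z'$, let $\vw'$ be the new minimizer, and put
\[
\Xi=g_{z'}(\vw^+)-g_{z'}(\vw')+g_{z_1}(\vw')-g_{z_1}(\vw^+).
\]
Since $\E\hat\Psi(\vw^+)\le\Psi(\vw_\Psi)$, exchangeability gives
\[
\E\Delta(\vw^+)\le\E\left[\Psi(\vw^+)-\hat\Psi(\vw^+)\right]=\E\left[g_{z'}(\vw^+)-g_{z_1}(\vw^+)\right]=\tfrac12\E\,\Xi .
\]
The strong convexity of the two empirical objectives and the convexity of $g_z$ yield
\[
s\nu\norm{\vw^+-\vw'}^2\le\Xi\le\left(\norm{\nabla g_{z'}(\vw^+)}+\norm{\nabla g_{z_1}(\vw')}\right)\norm{\vw^+-\vw'}.
\]
Hence $\E\,\Xi\le\frac4{s\nu}\E\norm{\nabla g_{z'}(\vw^+)}^2$. As $z'$ is independent of $\vw^+$, \eqref{eq:var} gives
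\[
\E\Delta(\vw^+)\le\frac{8L}{s\nu}\left(\E\Delta(\vw^+)+\Delta(\tilde\vw)\right).
\]
The coefficient is at most $1/3$, and the claim follows. \hfill$\square$

\medskip
{\bf Lemma 2}
{\em There are parameters $K_j\le C\Lambda\sqrt{\nu_{j-1}/\nu_j}$, $I_j\le C\Lambda$ and $\zeta_j,\delta_j\ge V^{-C}$, with $C$ depending only on $J$, such that for every set of stored samples
\[
\E\norm{\Solve_J(\bar\pi,\bm0)-\vs(\bar\pi,1,\bm0)}\le1/V .
\]}

Lemma 1 needs a cache that is independent of the subproblem, whereas the algorithm uses the same caches for all $k$. The rounding resolves this. With high probability, it removes all dependence of the outer iterates on the lower caches.

\medskip
{\bf Proof}
We always take $\zeta_j\sqrt p\le1$ and $\delta_j\le1$. Then $\norm{\vx_k}\le2$ and $\norm{\vy_k}\le6$, so one recursive call increases the norm of $\vb$ by at most $6T^2+2N^3+1\le V^3$. At level $j$ it therefore suffices to consider $\norm{\vb}\le(J-j)V^3$. All objectives that arise are $V^{C_0}$-Lipschitz on $\W$, where $C_0$ depends only on $J$.

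We prove the following claim by induction on $j$. For every constant $a\ge1$, the parameters of the levels up to $j$ can be chosen as stated, with $C$ depending on $J$ and $a$, so that
\[
\E\norm{\Solve_j(\pi,\vb)-\vs(\pi,\nu_j,\vb)}\le V^{-a}
\]
for every fixed level $j$ cache $\pi$ and every fixed $\vb$ in the above range. The expectation is over the descendants of $\pi$ and the shifts. The case $j=0$ is trivial. For $j\ge1$, define
\[
\vq(\vy)=\vs\big(\pi,\nu_{j-1},\vb+(\nu_{j-1}-\nu_j)\vy\big).
\]

\emph{The inner loop on a fixed input.} Run lines 4--8 with a fixed $\vy$ of norm at most $6$ in place of $\vy_{k-1}$. Let $\Delta$ be the optimality gap of the problem that defines $\vq(\vy)$. Use the induction hypothesis with exponent $a'$, and take $\delta_j=V^{-a'}$. The point $\vw_{l-1}$ is independent of $\pi^{(l)}$ and its descendants. Hence Lemma 1 applies to the exact step $\vw_l^+$ from $\vw_{l-1}$. Given $\vw_{l-1}$ and $\pi^{(l)}$, the induction hypothesis applies to the recursive call. Since $\vs$ is $1$-Lipschitz in its last argument, $\E\norm{\vw_l-\vw_l^+}\le2V^{-a'}$. Therefore
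\[
\E\Delta(\vw_l)\le\tfrac12\E\Delta(\vw_{l-1})+2V^{C_0-a'}.
\]
We have $\Delta(\bm0)\le V^{C_0}$ and $\frac12\norm{\vw-\vq(\vy)}^2\le\Delta(\vw)$. So for any constant $a''$, a large constant $a'$ and some $I_j=O(\Lambda)$ give
\begin{equation}\label{eq:inner}
\E\norm{\vw_{I_j}-\vq(\vy)}\le V^{-a''}.
\end{equation}

\emph{An ideal outer loop.} Define $\vx_k^\circ,\vy_k^\circ$ as in the algorithm and with the same shifts, but with
$\vx_k^\circ=\mathrm{Round}_{\zeta_j}(\vq(\vy_{k-1}^\circ))$.
The map $\vq$ is the gradient of a convex function and is $(1-\mu)$-Lipschitz. Thus $\vy-\vq(\vy)$ is the gradient of a $1$-smooth, $\mu$-strongly convex function $\chi$. Comparing optimality conditions shows that its minimizer is $\vx^*=\vs(\pi,\nu_j,\vb)$. The ideal loop is Nesterov's method for $\chi$ with step size one and gradient errors of norm at most $\varepsilon_0=\zeta_j\sqrt p$. For this method, \cite[Proposition 4]{schmidt} gives, with $K=K_j$,
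\[
\sqrt{\chi(\vx_K^\circ)-\chi(\vx^*)}\le(1-\sqrt\mu)^{K/2}\sqrt{2(\chi(\bm0)-\chi(\vx^*))}+K\varepsilon_0\sqrt{2/\mu}.
\]
Here $2(\chi(\bm0)-\chi(\vx^*))\le\norm{\vx^*}^2\le1$ and $1/\mu\le T^2$. Hence some $K=O(\Lambda/\sqrt\mu)$ and $\zeta_j=V^{-O(1)}$ ensure $\norm{\vx_K^\circ-\vx^*}\le V^{-a}/2$ for all shifts.

\emph{Coupling.} For each $k$, run the $k$th inner loop on the input $\vy_{k-1}^\circ$ and call the result $\vw^{(k)}$. This input is independent of the descendants of $\pi$ and of the shifts inside the recursive calls, so \eqref{eq:inner} applies. The $k$th outer shift is independent of $(\vw^{(k)},\vy_{k-1}^\circ)$. By \eqref{eq:round} and a union bound, $\mathrm{Round}_{\zeta_j}(\vw^{(k)})=\vx_k^\circ$ for all $k$, except with probability at most $K\sqrt p\,V^{-a''}/\zeta_j$. When these equalities hold, induction on $k$ shows that the actual and ideal loops coincide. Otherwise the error is at most $2$. Choosing $a''$ so that the exceptional probability is at most $V^{-a}/4$ proves the claim. \hfill$\square$

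\medskip
We now account for the communication and for the statistical error.

\medskip
{\bf Theorem 1}
{\em For every integer $J\ge1$ there is a constant $C_J$ such that, on every connected graph and for every $T\ge C_J\Lambda^{2J+1}D$,
\[
\mathcal R_T\le\frac{G^2}{\lambda}\left(\frac{10}{NT}+C_J\Lambda^{6J+3}\,\frac{\min\{D^2,\,D^{2/J}\Gamma\}}{T^3}\right).
\]}

The first term is the centralized rate, and it has no logarithmic or network factor. One level gives the network term $\tilde O(D^2/T^3)$. Taking $J=\lceil2/\epsilon\rceil$ gives $\tilde O(D^\epsilon\Gamma/T^3)$.

\medskip
{\bf Proof}
\emph{Time to fill the caches.} Fix an edge $e$ on a route and a level $j<J$. Let $A_e$ be the set of items of the nodes whose route uses $e$. An item of a level $j$ cache crosses $e$ only if it lies in $A_e$ and $\rho(e)>r_j$. In that case $\bar\rho(e)\ge r_{j+1}$, so $h_i\ge r_{j+1}^2\omega(e)$ for each of the $N\omega(e)$ nodes concerned. Hence
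\[
\bar\pi(A_e)=\sum_{i:\,e\in P_i}\frac{\tau^3}{NLh_i}\le\frac{\tau^3}{Lr_{j+1}^2}=\frac{\tau\nu_j}{L},
\qquad\text{and so}\qquad n_j\bar\pi(A_e)\le1+24\tau .
\]
If $\pi'$ consists of $s$ draws from $\pi$ and $0\le\theta\le s$, then
\[
\E\big[\exp(\theta\pi'(A_e))\mid\pi\big]\le\exp\big(s\pi(A_e)(\exp(\theta/s)-1)\big)\le\exp(2\theta\pi(A_e)).
\]
Apply this along the ancestors of a level $j$ cache $\pi'$, starting from $\theta=2^{-J}n_j$. This is allowed because the cache sizes do not decrease with the level. We obtain
\[
\E\exp\big(2^{-J}n_j\pi'(A_e)\big)\le\exp(1+24\tau).
\]
There are $O(\Lambda^J)$ caches and at most $N^2$ edges. By Markov's inequality and a union bound, with probability at least $1-1/V$ every edge is crossed by $O(\Lambda^J(\tau+\Lambda))$ items in total. Whether this holds is determined by the shared randomness. If it fails, every node outputs $\bm0$.

Packets on simple paths of length at most $D$, with at most $H$ paths through any edge, can be delivered in $O(H+D)$ rounds with one packet per edge and round \cite{lmr}. All nodes know the paths and can compute the same schedule. The caches are therefore filled in $O(\Lambda^{J+1}\tau)$ rounds.

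\emph{Time for the queries.} A query of level $j$ involves only items held within distance $r_j$ of the root. The root sends the query point down a breadth first search tree, and the contributions to the gradient are added on the way back. Since $L\le NT^3$ and $\delta_j\ge V^{-C}$, it suffices to use $O(\Lambda)$ bits per coordinate. As $B\ge p$, the query takes $O(\Lambda r_j)$ rounds. The total number of queries of level $j$ is
\[
\prod_{l=j}^JK_lI_l=O\big(\Lambda^{2J}\sqrt{\nu_{j-1}}\big)=O\big(\Lambda^{2J}\tau/r_j\big).
\]
All queries together thus take $O(\Lambda^{2J+1}\tau)$ rounds. Finally, the root broadcasts its answer to accuracy $1/(2V)$ in $O(\Lambda D)$ rounds, and every node projects it onto $\W$.

None of these constants depends on $\tau$. We take $\tau=T/(C'\Lambda^{2J+1})$ with $C'$ so large that these steps fit into the last $T/2$ rounds. The assumption on $T$ gives $\tau\ge2D$.

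\emph{Risk.} Let $\hat f=\phi_{\bar\pi}+\frac12\norm{\cdot}^2$, $\tilde f=\E\hat f$ and $\bar\vw=\vs(\bar\pi,1,\bm0)$. Replacing one sample by an independent sample from the same node moves $\bar\vw$ by at most $2/n$. Exchanging the two samples and averaging over the $n$ positions gives $\E[\tilde f(\bar\vw)-\hat f(\bar\vw)]\le2/n$. Also $\E\hat f(\bar\vw)\le\tilde f(\vw^*)\le f(\vw^*)$ and $f\le\tilde f+\frac1{2N}\sum_i\gamma_i$. By \eqref{eq:bias} and $n\ge NT/3$,
\[
\E f(\bar\vw)-f(\vw^*)\le\frac6{NT}+\frac{\min\{D^2,D^{2/J}\Gamma\}}{\tau^3}.
\]
Since $f$ is $2$-Lipschitz on $\W$, the errors of Lemma 2 and of the broadcast add at most $3/V$. Since $f(\bm0)-f(\vw^*)\le1$, a failure to fill the caches adds at most $1/V$. Substituting $\tau$ completes the proof. \hfill$\square$

\subsection{Lower Bound}
We place many independent problems on two distant parts of the network. Each problem requires either more round trips than the horizon allows or the transfer of a constant fraction of a sample. The links cannot carry enough bits to do the latter for most of the problems. The first ingredient is a standard seeded extractor. For a distribution or random variable on $[Q]$, let $\mathrm{tv}(\cdot)$ denote its total variation distance from the uniform distribution.

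\medskip
{\bf Lemma 3}
{\em Let $k$ be a multiple of $4$, let $Q=k/\varepsilon^2$ be an integer, and suppose that $\varepsilon^22^{k/4}\ge Q$. There is a map $\Ext:\{0,1\}^k\times[Q]\to[Q]$ such that
\[
\frac1Q\sum_{y\in[Q]}\mathrm{tv}\big(\Ext(Z,y)\big)\le\varepsilon
\]
for every random variable $Z$ whose point probabilities are at most $2^{-k/4}$.}
\medskip

{\bf Proof}
Put $s=2^{k/4}$. Every such distribution is a mixture of uniform distributions on sets of size $s$, so by convexity it suffices to treat these. Choose $\Ext$ uniformly at random. Fix a set $S$ of size $s$ and a test $\mathcal T\subseteq[Q]^2$. By Hoeffding's inequality, the fraction of $(x,y)\in S\times[Q]$ with $(y,\Ext(x,y))\in\mathcal T$ exceeds $|\mathcal T|/Q^2+\varepsilon$ with probability at most $\exp(-2\varepsilon^2sQ)$. The number of pairs $(S,\mathcal T)$ is at most $2^{ks+Q^2}\le2^{2\varepsilon^2sQ}$. A union bound completes the proof. \hfill$\square$

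\medskip
Let $R\ge1$ be an integer, and put $K=4R$, $\varepsilon=1/(16K)$ and $Q=k/\varepsilon^2$. We assume that $k$ is a multiple of $4$ with
\begin{equation}\label{eq:k}
k\ge128,\qquad \varepsilon^22^{k/4}\ge Q,\qquad KQ^K\le2^{k/4}.
\end{equation}
Consider two parties. For each $a\in[m]$, Alice holds a key $X_a\in\{0,1\}^k$ and a pointer $y_{a,1}\in[Q]$, and Bob holds a key $Y_a\in\{0,1\}^k$. All of these are independent and uniform. For $2\le j\le K$, define
\begin{equation}\label{eq:chain}
y_{a,j}=\begin{cases}\Ext(X_a,y_{a,j-1}),&j\text{ odd},\\ \Ext(Y_a,y_{a,j-1}),&j\text{ even}.\end{cases}
\end{equation}
We say that Alice owns the odd indices $j$ and Bob owns the even ones.

\medskip
{\bf Lemma 4}
{\em Suppose that the parties deterministically exchange $2R$ alternating messages, starting with Bob, of fixed lengths that sum to at most $mk/16$. Let $2R<j\le K$. If the party that does not own $j$ then forms guesses $\hat y_a$, we have
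\[
\frac1m\sum_{a=1}^m\Pr[\hat y_a=y_{a,j}]\le\frac12 .
\]}

The messages may mix the $m$ problems in any way. The proof shows that, as long as both keys of a problem remain hard to guess, each message uncovers at most one more pointer.

\medskip
{\bf Proof}
Let $M=(M_1,\dots,M_{2R})$ be the transcript, and let $M_t$ be empty for $t>2R$. The sender of $M_t$ owns the index $t+1$. Fix $a$ and write $y_t=y_{a,t}$. We define histories by $H_0=\emptyset$ and
\[
H_t=(H_{t-1},M_t,F_t,y_t),\qquad 1\le t<K .
\]
To define the flag $F_t$, let $Z\in\{X_a,Y_a\}$ be the key of the sender of $M_t$. Call a value \emph{heavy} if $Z$ takes it with probability at least $2^{-k/2}$ given $(H_{t-1},M_t)$. Set $F_t=1$ if $Z$ is heavy and $F_t=0$ otherwise. Each entry of a history is a function of the earlier entries and of one party's input. Hence the two inputs remain independent given any initial part of a history.

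Let $\mathcal A_t$ be the event $F_1=\dots=F_t=0$, with $\mathcal A_0$ the sure event, and put
\[
d_t=\E\left[\mathbf 1_{\mathcal A_{t-1}}\,\mathrm{tv}\big(\mathrm{Law}(y_t\mid H_{t-1})\big)\right].
\]
Then $d_1=0$. Condition on $(H_{t-1},M_t,F_t)$. The pointer $y_t$ is a function of $H_{t-1}$ and of the input of the party that did not send $M_t$. So it is independent of $Z$, and its law is the same as given $H_{t-1}$ alone. Since $y_{t+1}=\Ext(Z,y_t)$ and $\mathrm{tv}\in[0,1]$, replacing the law of $y_t$ by the uniform law gives
\[
d_{t+1}\le d_t+\E\Big[\mathbf 1_{\mathcal A_t}\,\frac1Q\sum_{y\in[Q]}\mathrm{tv}\big(\mathrm{Law}(\Ext(Z,y)\mid H_{t-1},M_t,F_t)\big)\Big].
\]
If $\Pr[F_t=0\mid H_{t-1},M_t]\ge2^{-k/4}$, then given $F_t=0$ the point probabilities of $Z$ are at most $2^{-k/4}$, and Lemma 3 applies. The other cases with $F_t=0$ have total probability at most $2^{-k/4}\le\varepsilon$. Thus $d_{t+1}\le d_t+2\varepsilon$, and $d_j\le1/8$.

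We next bound the probability that a flag is raised. When the earlier flags are zero, the heavy values at step $t$ are determined by $M$ and $y_1,\dots,y_{t-1}$, and there are at most $2^{k/2}$ of them. Take the union over $t$ and over all values of these pointers. For each of the two keys, this gives a list that depends only on $M$ and has at most $KQ^K2^{k/2}\le2^{3k/4}$ elements. At the first raised flag, one of the keys is in its list. If $Z$ is in its list with probability $\theta$, its conditional entropy given $M$ is at most $1+\frac34k\theta+k(1-\theta)$. Hence $\theta\le4(I(Z;M)+1)/k$, where $I(\cdot\,;\cdot)$ is mutual information. The keys are independent, so
\[
\sum_{a=1}^m\big(I(X_a;M)+I(Y_a;M)\big)\le mk/16 .
\]
The probability of a raised flag, averaged over $a$, is therefore at most $1/4+8/k$.

Finally, $H_{j-1}$ contains $M$, so $\hat y_a$ and $y_{a,j}$ are independent given $H_{j-1}$. The average probability of a correct guess is at most $\frac14+\frac8k+\frac18+\frac1Q\le\frac12$. \hfill$\square$

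\medskip
We now turn the pointers into the minimizer of a convex risk.

\medskip
{\bf Theorem 2}
{\em There is an absolute constant $C$ with the following property. Suppose that
\begin{equation}\label{eq:dim}
p\ge CN^2T^4\log(2B).
\end{equation}
Let $U_1$ and $U_2$ be sets of at least $uN>0$ nodes each, at distance at least $r$, where $r$ is an integer with $1\le r\le T$. Let $c=|\partial U_1|+|\partial U_2|$. Then
\[
\mathcal M_T\ge\frac{G^2}{C\lambda}\left(\frac1{NT}+\frac{u^2r^2}{c\,T^3}\right).
\]}

No restriction is placed on the content of the messages. The proof gives the bound at any prescribed node. When $B=O(p)$, condition \eqref{eq:dim} holds once $p$ exceeds a fixed polynomial in $N$ and $T$.

\medskip
{\bf Proof}
It suffices to prove the two terms separately. For the first, let $\ell(\vw;z)$ be $-z$ times the first coordinate of $\vw$, with $z\in\{-1,1\}$ and $\W=\Real^p$. Let all samples have mean $\delta$, or all have mean $-\delta$, where $\delta=1/(4\sqrt{NT})$. The two minimizers are $2\delta$ apart, and the divergence between the two laws of the data is at most $4NT\delta^2=1/4$ nats. Le Cam's two point argument gives an MSD of order $\delta^2$.

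For the second term, let $R=\lceil T/r\rceil$, so that $K\le8T/r$. Let $k\in[B/4,B/2]$ be a multiple of $4$, and let
\[
m=\lceil16cTB/k\rceil\le65cT .
\]
As $B\ge p$, condition \eqref{eq:dim} implies \eqref{eq:k}.

\emph{The loss.} Put $\eta=1/(512K)$. There are unit vectors $\vv_1,\dots,\vv_Q$ of dimension $d=O(K^2\log Q)$ with $|\vv_y^T\vv_{y'}|\le\eta$ for $y\ne y'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Since $c\le N^2$, \eqref{eq:dim} gives $mKd\le p$. We take $\W=\Real^p$ and select disjoint blocks $\vw_{a,j}\in\Real^d$ of coordinates, for $a\in[m]$ and $j\in[K]$. For a key $x$ and $j\ge2$, let
\[
g_{a,j}(\vw;x)=\max_{y\in[Q]}\big(\vv_y^T\vw_{a,j-1}-\vv_{\Ext(x,y)}^T\vw_{a,j}\big)_+ .
\]
We use samples of two types, both of which fit into $B$ bits, with losses
\begin{align*}
\ell(\vw;(1,a,x,y))&=\frac1{\sqrt K}\Big(-\vv_y^T\vw_{a,1}+\sum_{j\ge3\text{ odd}}g_{a,j}(\vw;x)\Big),\\
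\ell(\vw;(2,a,x))&=\frac1{\sqrt K}\sum_{j\text{ even}}g_{a,j}(\vw;x).
\end{align*}
All other strings have loss zero. Each expression has $K/2$ convex, $\sqrt2$-Lipschitz terms that act on disjoint coordinates. So the loss is convex and $1$-Lipschitz.

\emph{The distributions.} Draw the inputs of Alice and Bob. In each round, a node of $U_1$ observes $(1,a,X_a,y_{a,1})$ with probability $uN/(m|U_1|)$ for each $a$. A node of $U_2$ observes $(2,a,Y_a)$ with probability $uN/(m|U_2|)$ for each $a$. In all other cases a node observes a fixed string of loss zero. With $\beta=u/(m\sqrt K)$,
\[
f(\vw)=\beta\sum_{a=1}^m\Big(-\vv_{y_{a,1}}^T\vw_{a,1}+\sum_{j=2}^Kg_{a,j}(\vw)\Big)+\frac12\norm{\vw}^2,
\]
where $g_{a,j}$ uses the key $X_a$ for odd $j$ and $Y_a$ for even $j$.

\emph{The minimizer.} Define $\vw^\circ$ by $\vw^\circ_{a,j}=(\beta/K)\vv_{y_{a,j}}$, with all other coordinates zero, and put
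\[
A=\norm{\vw^\circ}^2=\frac{m\beta^2}K=\frac{u^2}{mK^2}.
\]
For a given $\vw$ and $a$, let $\alpha_j=\vv_{y_{a,j}}^T\vw_{a,j}$. By \eqref{eq:chain}, the $a$th bracket in $f$ is at least
\[
-\alpha_1+\sum_{j=2}^K(\alpha_{j-1}-\alpha_j)_+\ge-\min_j\alpha_j\ge-\frac1K\sum_{j=1}^K\alpha_j .
\]
Hence $f(\vw)\ge\frac12\norm{\vw-\vw^\circ}^2-A/2$ for all $\vw$. At $\vw^\circ$, the term $y=y_{a,j-1}$ in $g_{a,j}$ is zero, and every other term is at most $2\eta\beta/K$. So $f(\vw^\circ)\le-A/2+2\eta KA$. Since $f(\vw^*)\le f(\vw^\circ)$, we conclude that
\begin{equation}\label{eq:close}
\norm{\vw^*-\vw^\circ}^2\le4\eta KA=A/128 .
\end{equation}

\emph{Reduction to two parties.} Fix the randomness of the algorithm and the choices of the type and index of every sample. These are independent of the inputs of Alice and Bob. Given the messages that leave $U_2$, Alice can simulate all nodes outside $U_2$. Given the messages that leave $U_1$, Bob can simulate all nodes outside $U_1$.

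Split time into $R$ periods of at most $r$ rounds. A message that leaves one of the two sets in round $t$ cannot affect a message sent by the other set before round $t+r$. Each party can therefore compute all messages that leave its own set during a period from its input and the other party's messages in earlier periods. Sending these in turn gives a protocol with $2R$ alternating messages and $cTB\le mk/16$ bits. At the end, one of the parties can compute the output $\hat\vw$ of the prescribed node.

The other party owns $K/4$ of the indices $j>2R$. For such $j$, guess $y_{a,j}$ by the vector $\vv_y$ nearest to $(K/\beta)\hat\vw_{a,j}$. Distinct vectors $\vv_y$ are at distance at least one, so a wrong guess implies $\|\hat\vw_{a,j}-\vw_{a,j}^\circ\|\ge\beta/(2K)$. By Lemma 4,
\[
\E\norm{\hat\vw-\vw^\circ}^2\ge\frac K4\cdot\frac m2\cdot\frac{\beta^2}{4K^2}=\frac A{32}.
\]
Together with \eqref{eq:close}, this gives
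\[
\E\norm{\hat\vw-\vw^*}^2\ge\frac12\E\norm{\hat\vw-\vw^\circ}^2-\frac A{128}\ge\frac{u^2}{128\,mK^2}.
\]
This bound holds on average over the inputs and the randomness that we fixed, and hence for some choice of the inputs. The bounds $m\le65cT$ and $K\le8T/r$ complete the proof. \hfill$\square$

\medskip
The third power of $T$ depends on the size of a sample. Suppose that samples have $S\ge B$ bits and that \eqref{eq:dim} holds with $S$ in place of $B$. The same proof with $k\in[S/4,S/2]$ gives a network term of order $u^2r^2/(T^2(1+cTB/S))$. When samples are too large to be moved, this recovers the quadratic lower bound of \cite{arjevani} for nonsmooth strongly convex functions, now for all algorithms with $B$-bit messages.

\section{Extensions to Trees, Circles and Grids}\label{sec:top}
Theorem 1 is stated in terms of routes and Theorem 2 in terms of cuts. We now compare the two. By a $d$-dimensional grid we mean the nearest neighbor graph on $\{0,\dots,s-1\}^d$ with $s\ge2$.

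\medskip
{\bf Theorem 3}
{\em Assume \eqref{eq:dim} and $T\ge D$. For an absolute constant $C$, the bound
\[
\mathcal M_T\ge\frac{G^2}{C\lambda}\left(\frac1{NT}+\frac{\Gamma_0}{T^3}\right)
\]
holds in each of the following cases.
\begin{enumerate}
\item[(i)] On every tree, with $\Gamma_0=\Gamma/\log^2N$.
\item[(ii)] On every circle, with $\Gamma_0=N^2\ge\Gamma$.
\item[(iii)] On every grid of dimension $d\le3$, with $\Gamma_0=N^{(3-d)/d}$. On these grids $\Gamma=O(\Gamma_0)$.
\item[(iv)] For every $3\le D\le N/2$, on some tree with $N$ nodes and diameter $D$, with $\Gamma_0=D^2$.
\end{enumerate}}

Hence, under the assumptions of Theorems 1 and 3, both $\mathcal R_T$ and $\mathcal M_T$ are of order
\[
\frac{G^2}\lambda\left(\frac1{NT}+\frac\Gamma{T^3}\right)
\]
on all these graphs, up to powers of $\Lambda$ and a factor $D^{2/J}$ in the second term. In cases (ii) and (iv), one level suffices and only the logarithms remain.

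\medskip
{\bf Proof}
(i) Root the tree at a centroid, so that each branch at the root has at most $N/2$ nodes. While there are at least four groups of branches, merge the two smallest. This leaves at most three groups, each with at most $N/2$ nodes.

For $i\ne o$, let $e_i$ maximize $\rho(e)^2\omega(e)$ on the route of $i$. The sum of these maxima is at least $N\Gamma$. Classify the nodes by their group and by the dyadic ranges of $\rho(e_i)$ and $\omega(e_i)$. There are $O(\log^2N)$ classes. So for some class $S$, with $\rho(e_i)\in[r,2r)$ and $\omega(e_i)\in[\omega,2\omega)$,
\[
\frac{|S|}N\,r^2\omega\ge\frac{\Gamma}{C\log^2N}.
\]
Let $U_1\supseteq S$ be the union of the subtrees below the edges $e_i$, $i\in S$, and put $u=|U_1|/N\le1/2$. The maximal subtrees in this union are disjoint, and each has at least $\omega N$ nodes. Hence $|\partial U_1|\le u/\omega$.

Let $U_2$ consist of the root and the branches that do not meet $U_1$. Then $|U_2|\ge N/2$, $|\partial U_2|\le|\partial U_1|$, and the two sets are at distance at least $r$. Theorem 2 applies with $u^2r^2/c\ge ur^2\omega/2$, which proves (i).

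(ii) Take two opposite arcs of $\lceil N/4\rceil$ nodes. Then $u=1/4$, $c=4$ and $r=\Omega(N)$.

(iii) Take two opposite slabs of thickness $\lceil s/4\rceil$. Then $u=1/4$, $c=2s^{d-1}$ and $r\ge s/4$, so $u^2r^2/c=\Omega(s^{3-d})$.

To bound $\Gamma$, put the root at the origin. Route a node $\vx$ through the points $\lfloor t\vx\rfloor$ as $t$ decreases from $1$ to $0$, changing one coordinate at a time. This is a shortest path, and it stays within Euclidean distance $\sqrt d$ of the segment from $\vx$ to the origin. The nodes whose routes use an edge $e$ therefore lie in a cone of aperture $O(1/\rho(e))$. There are $O(s(s/\rho(e))^{d-1})$ of them, so $\omega(e)=O(\rho(e)^{1-d})$. For $d\le3$ this gives $\Gamma=O(s^{3-d})$.

(iv) Take a path with $D-1$ nodes, and attach the other nodes as leaves to its two ends, as evenly as possible. Let $U_1$ and $U_2$ be the two ends together with their leaves. Theorem 2 applies with $u=1/4$, $c=2$ and $r=D-2$. \hfill$\square$

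\medskip
Table \ref{tab} lists the number of rounds after which the network term falls below the centralized rate. On the star, $\Gamma\le1/N$. On the complete binary tree, $\omega(e)\le2^{-\rho(e)}$ gives $\Gamma=O(1)$, and the two subtrees of the root give the matching lower bound. The star, the binary tree and the square grid all have a spectral gap of order $1/N$ under the Metropolis rule, yet they need polynomially different numbers of rounds.

\begin{table}[h]
\centering
\caption{Rounds needed for the rate $O(1/(NT))$ among horizons $T\ge D$, up to powers of $\Lambda$ and, for the two grids, a factor $N^\epsilon$. The lower bounds assume \eqref{eq:dim}. The last column is $ND^2$.}\label{tab}
\begin{tabular}{lccc}
\hline
Topology & Coefficient of $T^{-3}$ & Rounds needed & Rounds with a $D^2/T^2$ term\\
\hline
Star & at most $1/N$ & $1$ & $N$\\
Complete binary tree & $1$ & $N^{1/2}$ & $N$\\
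Cubic grid & $1$ & $N^{1/2}$ & $N^{5/3}$\\
Square grid & $N^{1/2}$ & $N^{3/4}$ & $N^2$\\
Path or circle & $N^2$ & $N^{3/2}$ & $N^3$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
When samples can be stored and forwarded, the communication load of distributed SGD is enough for every node to reach the centralized rate on regularized convex Lipschitz problems. For horizons that exceed the diameter by a polylogarithmic factor, the remaining cost is $\tilde O(D^\epsilon\Gamma/T^3)$. In polynomially large dimension, this is optimal up to logarithms and $D^\epsilon$ on all trees, circles and grids of dimension at most three.

Three questions remain open. We do not know whether $\Gamma$ gives the right rate on every graph, for instance on bounded degree expanders. Our upper bound covers the hinge loss, but our lower bound uses a specially constructed loss, so a particular loss may admit a better rate. Finally, our algorithm stores and revisits its samples, and we do not know whether the cubic rate can be attained with the memory and computation of SGD.

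\begin{thebibliography}{99}
\bibitem{vanli} N. D. Vanli, M. O. Sayin, and S. S. Kozat, ``Stochastic subgradient algorithms for strongly convex optimization over distributed networks,'' arXiv:1409.8277, 2014.
\bibitem{lacoste} S. Lacoste-Julien, M. Schmidt, and F. Bach, ``A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method,'' arXiv:1212.2002, 2012.
\bibitem{wu} H. Wu, C. Yin, Y. Dai, and L. Wang, ``Optimal last-iterate rates for the projected decentralized stochastic subgradient method,'' arXiv:2611.11992, 2026.
\bibitem{lan} G. Lan, S. Lee, and Y. Zhou, ``Communication-efficient algorithms for decentralized and stochastic optimization,'' arXiv:1701.03961, 2017.
\bibitem{kovalev} D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, ``Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks,'' arXiv:2405.18031, 2024.
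\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NIPS}, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{kluger} N. Kluger, A. Attia, and T. Koren, ``Near-optimal decentralized stochastic convex optimization over networks,'' arXiv:2606.04757, 2026.
\bibitem{tyurin} A. Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{lee} J. D. Lee, Q. Lin, T. Ma, and T. Yang, ``Distributed stochastic variance reduced gradient methods by sampling extra data with replacement,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2017.
\bibitem{jin} Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, ``Reusing samples in variance reduction,'' arXiv:2509.02526, 2025.
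\bibitem{frostig} R. Frostig, R. Ge, S. Kakade, and A. Sidford, ``Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization,'' in \emph{Proc. ICML}, 2015.
\bibitem{lin} H. Lin, J. Mairal, and Z. Harchaoui, ``A universal catalyst for first-order optimization,'' in \emph{Proc. NIPS}, 2015.
\bibitem{saks} M. Saks and S. Zhou, ``$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$,'' \emph{J. Comput. Syst. Sci.}, vol. 58, 1999.
\bibitem{dane} O. Shamir, N. Srebro, and T. Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in \emph{Proc. ICML}, 2014.
\bibitem{bousquet} O. Bousquet and A. Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol. 2, 2002.
\bibitem{feldman} V. Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{Proc. NIPS}, 2016.
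\bibitem{dp} S. Dziembowski and K. Pietrzak, ``Intrusion-resilient secret sharing,'' in \emph{Proc. FOCS}, 2007.
\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
\bibitem{schmidt} M. Schmidt, N. Le Roux, and F. Bach, ``Convergence rates of inexact proximal-gradient methods for convex optimization,'' in \emph{Proc. NIPS}, 2011.
\bibitem{lmr} F. T. Leighton, B. M. Maggs, and S. B. Rao, ``Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps,'' \emph{Combinatorica}, vol. 14, 1994.
\end{thebibliography}

\end{document}
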